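# MUSIC on the Continuum: Random Sparse Arrays without Ambiguities

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many sensors, chosen uniformly at random from a Uniform Linear Array (ULA) of aperture $N$, make every set of $s$ imaging vectors linearly independent. The frequencies range over the continuum and need not be separated. We prove that $\mathcal O(s\log(s/\epsilon))$ sensors suffice with probability $1-\epsilon$, with no dependence on $N$. One such array lets MUSIC recover every support of size $s$ exactly from noiseless data with a full-rank amplitude matrix. The order $s\log s$ is optimal: if $s\to\infty$ and $N/(s\log s)\to\infty$, then $(2-o(1))s\log s$ random sensors are necessary for any method. If in addition $N=s^{1+o(1)}$, we prove that the transition is sharp and occurs at $2s\log s$. The proofs count zero sets of exponential sums by means of Prony's method, a Wronskian bound and a rank inequality with multiplicities.**

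***Index Terms*—MUSIC, manifold ambiguity, random sensing, generalized Vandermonde matrices, Chebotarev's theorem, sharp threshold**

## I. Introduction

In joint frequency estimation, $s$ sources with distinct frequencies $\mathcal S=\{\omega_1,\dots,\omega_s\}\subset\mathbb T=[0,1)$ are observed over $M$ snapshots. The sensors occupy an $n$-element subset $\mathcal N$ of the ULA $\{0,\dots,N\}$. The imaging vector at $\omega$ is $\phi^{\mathcal N}(\omega)=(e^{-2\pi it\omega})_{t\in\mathcal N}$, and the noiseless data are

$$Y=\Phi^{\mathcal N}Z,\qquad \Phi^{\mathcal N}=[\phi^{\mathcal N}(\omega_1)\ \dots\ \phi^{\mathcal N}(\omega_s)],\tag{1}$$

where $Z\in\mathbb C^{s\times M}$ has no zero row. The task is to find $\mathcal S$.

Once sensors are removed from a ULA, imaging vectors at distinct frequencies can be linearly dependent. Such a dependence is called a manifold ambiguity. It produces false peaks in the MUSIC algorithm [1] even without noise. The ambiguities of a given array have been studied for decades [2], [3], most recently through rank conditions on generalized Vandermonde matrices [4]. We ask when a random array has none.

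Our starting point is Liao's analysis of MUSIC with random sensors [5]. It shows that $s+1$ sensors give exact recovery when both the frequencies and the search are confined to a grid of prime order. This rests on Chebotarev's theorem [6]. It also shows that, for a fixed separated support, $\mathcal O(s\log(s/\epsilon))$ random sensors make the noise-space correlation function stable under noise. Neither result excludes false zeros of that function off the grid.

Related guarantees depend on the aperture. Atomic norm minimization recovers a fixed separated support with random phases from $\mathcal O(\log^2N+s\log s\,(1+M^{-1}\log N))$ sensors [7], [8]. Guarantees for all supports at once follow on a grid from the restricted isometry property. It holds with $\mathcal O(s\log^2s\log N)$ sensors [9], and an improvement to $\mathcal O(s\log s\log(N/s))$ by Burstein et al. is reported in [10]. For Walsh matrices the latter order is necessary over a wide range of $s$, even for linear independence [11]. Any better bound must therefore use the structure of the integers.

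The main contribution of this paper is that $\mathcal O(s\log s)$ random sensors remove all ambiguities of order $s$, on the whole continuum and for every aperture. This is a probabilistic substitute for Chebotarev's theorem that needs no prime grid. We are not aware of an earlier bound that is polynomial in $s$ and uniform in $N$. We also locate the transition exactly, at $2s\log s$, when $s\log s\ll N\le s^{1+o(1)}$.

Section II relates MUSIC to ambiguities, Section III states the results and Section IV concludes. The main proofs are in the appendix. Logarithms are natural. An interval consists of consecutive integers, and its length is its cardinality. We write $\mathbb C^*=\mathbb C\setminus\{0\}$, and $A^T$ is the transpose without conjugation.

## II. MUSIC Algorithm and Ambiguities

Let $\mathcal P_2$ be the orthogonal projection onto the noise space $\mathrm{Range}(Y)^\perp$. Without noise, MUSIC returns the zeros of the noise-space correlation function

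$$\mathcal R(\omega)=\|\mathcal P_2\phi^{\mathcal N}(\omega)\|_2/\|\phi^{\mathcal N}(\omega)\|_2,\qquad\omega\in\mathbb T .$$

A *sum of order* $r\ge1$ is a sequence

$$f(t)=\sum_{j=1}^rc_jz_j^t,\qquad t\in\mathbb Z,\tag{2}$$

with all $c_j\neq0$ and distinct $z_j\in\mathbb C^*$. We call $\mathcal N$ *$s$-unambiguous* if no sum of order at most $s$ vanishes on $\mathcal N$. In that case any $s$ imaging vectors at distinct frequencies are linearly independent. The definition also covers damped signals, since $|z_j|$ is arbitrary.

**Lemma 1.**

1) *If $\mathcal N$ is $(s+1)$-unambiguous and $\operatorname{rank}Z=s$, then the zeros of $\mathcal R$ on $\mathbb T$ are exactly $\mathcal S$.*
2) *If $\mathcal N$ is $2s$-unambiguous, then $Y$ determines $\mathcal S$ and $Z$, whatever $M$ and $\operatorname{rank}Z$ are.*
3) *If $\mathcal N$ misses a residue class modulo some $m\in[2,s]$, then it is not $s$-unambiguous. For $M\ge s$, two different supports of size $s$ then give the same data with amplitude matrices of rank $s$.*

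*Proof:* In 1), $\mathrm{Range}(Y)=\mathrm{Range}(\Phi^{\mathcal N})$, and this space contains no further imaging vector. For 2), subtract two representations of $Y$.

In 3), the indicator of the missed class is a sum of order $m$. It gives a linear relation among $\phi^{\mathcal N}(j/m)$, $0\le j<m$, with all coefficients nonzero. Let $\mathcal S$ contain $1/m,\dots,(m-1)/m$ but not $0$. Replacing $1/m$ by $0$ multiplies $\Phi^{\mathcal N}$ on the right by an invertible matrix, which can be absorbed in $Z$. ∎

## III. Exact Recovery with Compressive Measurements

In this section $n\le N+1$, and $\mathcal N$ is a uniformly random $n$-element subset of $\{0,\dots,N\}$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $s$, $N$ and $\epsilon\in(0,1/2]$, the array $\mathcal N$ is $s$-unambiguous with probability at least $1-\epsilon$ provided*

$$n\ge Cs\log(s/\epsilon).\tag{3}$$

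**Remark 1.** In particular, $\mathcal O(s\log s)$ random rows of a cyclic discrete Fourier matrix of any larger size, prime or composite, leave every $s$ columns independent with high probability. By [11], the same statement is false for Walsh matrices.

The next theorem shows that the order $s\log s$ cannot be improved, and it identifies the constant when $\log N\sim\log s$.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $s\to\infty$, with $n$ and $N$ depending on $s$.*

1) *If $n\ge(2+\gamma)s\log N$, then $\mathcal N$ is $s$-unambiguous with probability tending to one.*
2) *If $n\le(2-\gamma)s\log s$ and $N/(s\log s)\to\infty$, then with probability tending to one $\mathcal N$ misses a residue class modulo some prime $m\le s$.*

Covering the residue classes of one modulus near $s$ takes about $s\log s$ sensors. The factor 2 appears because all moduli near $s$ must be covered at once. Together with Lemma 1, the two theorems give the following guarantee for MUSIC.

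**Theorem 3.** *Let $M\ge s$. Let $\mathcal G$ be the event that, for every $\mathcal S\subset\mathbb T$ of size $s$ and every $Z$ of rank $s$, the noiseless function $\mathcal R$ vanishes exactly on $\mathcal S$.*

1) *For every $N$, condition (3) with a suitable absolute constant implies $\mathbb P(\mathcal G)\ge1-\epsilon$.*
2) *Fix $\gamma\in(0,1)$, and suppose $s\to\infty$ and $N/(s\log s)\to\infty$. If $n\le(2-\gamma)s\log s$, then $\mathbb P(\mathcal G)\to0$, and with probability tending to one no method identifies all supports.*
3) *If moreover $N=s^{1+o(1)}$, then $n\ge(2+\gamma)s\log s$ implies $\mathbb P(\mathcal G)\to1$.*

**Remark 2.** By Lemma 1, $\mathcal O(s\log s)$ random sensors also determine every support from a single snapshot or from coherent sources. This is a uniqueness statement and does not supply an efficient algorithm.

**Remark 3.** These results concern exact recovery. A bound on noise sensitivity cannot be free of $N$ in the same way. When $N$ is exponentially large in $n$, Dirichlet's approximation theorem gives nearly equal imaging vectors at frequencies that are many Rayleigh lengths apart.

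## IV. Conclusions

A random subset of a ULA has no ambiguity of order $s$ once it contains $\mathcal O(s\log s)$ sensors, however large the aperture is. For $N\gg s\log s$ this order is optimal. The transition is at $2s\log s$ when in addition $N=s^{1+o(1)}$. For larger apertures we have determined it only up to an absolute factor. We expect, but have not proved, that the constant 2 is correct there as well.

## Appendix

Section A counts the zero sets of sums that have few nonzero values. Sections B and C remove the dependence on $N$ and prove Theorem 1. Sections D and E prove Theorem 2.

Adding sensors preserves unambiguity. The distinct values of $n$ independent uniform samples can be completed to a uniformly random $n$-element set. For the upper bounds we may therefore use independent uniform samples $t_1,\dots,t_n$ from $[0,N]$.

### A. Counting zero sets

A point $x=(c,z)\in\mathbb C^r\times(\mathbb C^*)^r$ defines a sequence $f_x$ by (2). Let $\Omega_r$ be the open set on which $f_x$ has order $r$. For a set $X$ of points, put

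$$\mathcal Z(X)=\{t\in\mathbb Z:\ f_x(t)=0\text{ for all }x\in X\},$$

and write $\mathcal Z(f)$ for the zero set of a single sequence. We use the following standard consequence of Bézout's inequality [12].

**Lemma 2.** *Let $X_0$ be a nonempty Zariski open subset of an affine space, and let $F_t$, $t\in I$, be polynomials of degree at most $D$, where $D\ge1$. As $T$ ranges over the subsets of $I$, at most $(|I|D)^m$ varieties of codimension $m$ occur as irreducible components of $\{x\in X_0:F_t(x)=0\text{ for }t\in T\}$.*

*Proof:* Such a component ends a chain $X_0\supset\dots\supset X_m$, in which $X_i$ is a component of $X_{i-1}\cap\{F_{u_i}=0\}$ of codimension one in $X_{i-1}$. There are at most $|I|^m$ sequences $(u_1,\dots,u_m)$. For each sequence, the possible $X_m$ have total degree at most $D^m$. ∎

For a sum $f$ of order $r$ and a size $q\ge r$, let $H_t=(f(t+i+j))_{0\le i,j<q}$, and let $h_t$ be its first column. With the $r\times q$ Vandermonde matrix $V=(z_j^i)$, which has rank $r$,

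$$H_t=V^T\operatorname{diag}(c_jz_j^t)V,\qquad h_t=V^T(c_jz_j^t)_j.\tag{4}$$

In particular, $f$ does not vanish at $r$ consecutive integers.

Now take $q=r$. By Prony's method, the map $\pi(x)=(f_x(0),\dots,f_x(2r-1))$ is a finite covering from $\Omega_r$ onto a Zariski open set $O_r\subset\mathbb C^{2r}$. This set is defined by the conditions that $H_0$ and $H_1$ are invertible and that $H_1H_0^{-1}$ has distinct eigenvalues. A fibre of $\pi$ consists of the reorderings of the terms in (2). Moreover,

$$h_t=(H_1H_0^{-1})^th_0,\qquad t\in\mathbb Z.\tag{5}$$

Thus a sum with few nonzero values in one short interval depends on few parameters. A similar principle is used to count sparse low-rank matrices in [13].

**Lemma 3.** *Let $I'\subset I$ be intervals of lengths $2s$ and $W$, and let $k\ge1$. There is a list of at most $W^{5k}$ irreducible varieties $X\subset\Omega_r$, $r\le s$, with the following property. Every sum $f$ of order at most $s$ with at most $k$ nonzero values in $I'$ equals $f_x$ for a point $x$ of a listed $X$ that satisfies $\mathcal Z(X)\cap I=\mathcal Z(f)\cap I$.*

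*Proof:* Translate so that $I'$ starts at $0$. Choose the order $r$ and the support $A$ of $f$ in $[0,2r-1]$. There are at most $s(2s)^k\le W^{2k}$ choices.

By (5), on $O_r\cap\mathbb C^A$ each equation $f(t)=0$ with $t\in I$ is a polynomial equation of degree at most $r|t|+1\le sW$. Impose all zeros of $f$ in $I$ and take a component through the point representing $f$. Its common zeros in $I$ are exactly those of $f$. By Lemma 2 there are at most $\sum_{m\le k}(sW^2)^m\le W^{3k}$ such components. For each, list one irreducible component of its preimage under $\pi$ that maps onto it. ∎

Take $I=[0,N]$ and let $I'$ vary. The sums of order at most $s$ that have at most $k$ nonzero values in some subinterval of length $2s$ have

$$\text{at most }(N+1)^{6k}\text{ different supports in }[0,N].\tag{6}$$

If $k$ is the least such number for $f$, then the support of $f$ has density at least $k/(4s)$ in $[0,N]$. A union bound gives

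$$\mathbb P(\text{some sum of order}\le s\text{ vanishes at all samples})\le\sum_{k\ge1}(N+1)^{6k}e^{-nk/(4s)}.\tag{7}$$

So $\mathcal O(s\log N)$ samples suffice.

### B. Split families

The factor $\log N$ in (7) comes from the degree of the equation $f(t)=0$ at distant $t$. We now introduce families of sums on which this degree depends only on the length of the interval considered, and not on its position.

Partition $\{1,\dots,r\}$ into classes $J_i$. Fix $\zeta\in(\mathbb C^*)^r$ and subspaces $V_i\subset\mathbb C^{J_i}$. The associated *split family* is

$$\Sigma=\Big\{(c,z):\ c\in\bigoplus_iV_i,\ \ z_j=\lambda_i\zeta_j\text{ for }j\in J_i,\ \ \lambda_i\in\mathbb C^*\Big\}.$$

Every irreducible variety $X\subset\mathbb C^r\times(\mathbb C^*)^r$ lies in a smallest split family $\langle X\rangle$. To construct it, put $j$ and $j'$ in one class when $z_j/z_{j'}$ is constant on $X$. Take $\zeta$ from any point of $X$, and let $V_i$ be the span of the restrictions $c|_{J_i}$ over $X$.

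The next lemma is in essence a case of Zannier's bound for exponential equations over function fields [14]. We include a proof.

**Lemma 4.** *If $X$ is irreducible, then $|\mathcal Z(X)\setminus\mathcal Z(\langle X\rangle)|\le r(r-1)/2$.*

*Proof:* If $X$ is a point, there is one class and the two zero sets agree. Otherwise choose bases $(v_{ia})_a$ of the spaces $V_i$. On $X$ we have

$$f_x(t)=\sum_{i,a}g_{ia}(t)\,b_{ia}(x)\lambda_i(x)^t,\qquad g_{ia}(t)=\sum_{j\in J_i}(v_{ia})_j\zeta_j^t .$$

For each $i$ the coordinate functions $b_{ia}$ are linearly independent on $X$. The ratios $\lambda_i/\lambda_{i'}$ with $i\ne i'$ are nonconstant. If $t\in\mathcal Z(X)\setminus\mathcal Z(\langle X\rangle)$, then some $g_{ia}(t)$ is nonzero, so the $d\le r$ functions $b_{ia}\lambda_i^t$ are linearly dependent.

Finitely many points of $X$ witness the independence of the $b_{ia}$ and the nonconstancy of the ratios. Restrict to an irreducible curve through these points. Choose a local analytic coordinate $y$ at a smooth point of the curve at which the numbers $\beta_i=\lambda_i'(0)/\lambda_i(0)$ are distinct. After a change of bases, for each $i$ the functions $b_{ia}$ have distinct orders of vanishing $m_{ia}$ at $0$.

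As $t\to\infty$, the function

$$t^{m_{ia}}\,b_{ia}(y/t)\,\big(\lambda_i(y/t)/\lambda_i(0)\big)^t$$

converges locally uniformly to a nonzero multiple of $y^{m_{ia}}e^{\beta_iy}$. These limits are linearly independent. Hence the functions $b_{ia}\lambda_i^t$ are independent for large $t$.

Their Wronskian in $y$, divided by $\prod_{i,a}\lambda_i^t$, is a polynomial in $t$ of degree at most $d(d-1)/2$ with analytic coefficients. For a given $t$ it vanishes identically in $y$ exactly when the functions are dependent. It is therefore a nonzero polynomial, and dependence occurs for at most $d(d-1)/2$ values of $t$. ∎

For an interval $I$, an *$I$-section* of $\Sigma$ is an irreducible component of $\{x\in\Sigma:f_x=0\text{ on }T\}$ for some $T\subset I$.

**Lemma 5.** *Let $\Sigma$ be a split family with $r\le s$, and let $I$ be an interval of length $W$ in any position.*

1) *At most $W^{2m}$ $I$-sections have codimension $m$ in $\Sigma$.*
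2) *Suppose $x\in\Sigma$, and more than $s^3$ zeros of $f_x$ in $I$ lie outside $\mathcal Z(\Sigma)$. Then $x$ lies in a proper $I$-section of $\Sigma$ that is a split family.*

*Proof:* Let $I$ start at $\tau$. Use the $\lambda_i$ and the vectors $\lambda_i^\tau c|_{J_i}\in V_i$ as coordinates on $\Sigma$. In these coordinates $f_x(\tau+u)$ is a polynomial of degree at most $u+1\le W$. Lemma 2 gives 1).

For 2), let $X_0$ be an $I$-section through $x$ for $T=\mathcal Z(f_x)\cap I$. If $X_i$ is not split, let $X_{i+1}$ be an $I$-section for $T=\mathcal Z(\langle X_i\rangle)\cap I$ that contains $\langle X_i\rangle$. It exists because $\langle X_i\rangle$ is irreducible and contained in $\Sigma$.

The dimension increases at each step, so we reach a split family after at most $2s$ steps. By Lemma 4, each step loses at most $s^2/2$ common zeros in $I$. The last family therefore vanishes at all but $s^3$ of the zeros of $f_x$ in $I$, so it differs from $\Sigma$. ∎

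### C. Proof of Theorem 1

It suffices to show that, for large $s$, a batch of $\mathcal O(s\log s)$ samples fails with probability at most $3/s$. Independent batches then give (3). Small values of $s$ follow by increasing $s$ to an absolute constant.

Let $W_0$ be a power of two in $[s^{10},2s^{10}]$. If $N+1<W_0$, use (7). Otherwise keep only the samples in the largest initial interval whose length is a power of two. At least a quarter of the samples are kept, except with probability at most $1/s$. We may thus assume that $N+1\ge W_0$ is a power of two and that $n=\lceil C_1s\log s\rceil\le s^2$, with $C_1$ a large constant. We show that the failure probability is then at most $2/s$.

Put $W_j=W_0^{2^j}$, and call the intervals $[aW_j,(a+1)W_j)$, $a\in\mathbb Z$, *$j$-blocks*. Let $J$ be the largest index with $W_J\le N+1$. The $j$-blocks tile $[0,N]$ for $j\le J$, and a single $(J+1)$-block contains $[0,N]$.

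*Step 1: a chain of families.* Suppose that a sum $f$ of order at most $s$ vanishes at all samples. Among the $0$-blocks that contain a sample, let $I$ be one in which the support of $f$ has the smallest density $\rho$. Then $\rho\ge1/(2s)$. Set $k=\lceil4s\rho\rceil$, so that

$$2\le k\le4s,\qquad\rho\ge k/(6s).$$

By averaging, some $I'\subset I$ of length $2s$ contains at most $k$ nonzero values of $f$. Lemma 3 gives a variety $X$ and a point $x\in X$ with $f=f_x$.

By Lemma 4, at most $\rho W_0+s^2\le\frac32\rho W_0$ points of $I$ lie outside $\mathcal Z(\langle X\rangle)$. Some subinterval of length $2s$ contains at most $k$ of them. On the dense open set $\langle X\rangle\cap\Omega_r$, the values at these points determine the parameters up to reordering. Hence

$$\dim\langle X\rangle\le k.\tag{8}$$

Start from $\Sigma=\langle X\rangle$ and treat the levels $j=0,\dots,J$ in turn. At level $j$, suppose that the $j$-block of some sample contains more than $s^3$ zeros of $f$ outside $\mathcal Z(\Sigma)$. Then replace $\Sigma$ by the proper split section through $x$ from Lemma 5. Repeat until there is no such block, and call the result $\Sigma_j$. Finally, let $\Sigma_{J+1}$ be a section of $\Sigma_J$ through $x$ defined by all zeros of $f$ in the $(J+1)$-block of the samples. It need not be split or proper. By (8), the codimensions of all these steps add up to at most $k$.

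Define the following subsets of $[0,N]$.

- $E_0$ consists of the points of $\mathcal Z(\Sigma_0)$ in those $0$-blocks in which $\mathcal Z(\Sigma_0)$ has density at most $1-k/(6s)$.
- For $1\le j\le J+1$, $E_j$ consists of the points of $\mathcal Z(\Sigma_j)\setminus\mathcal Z(\Sigma_{j-1})$ in those $(j-1)$-blocks that contain at most $s^3$ points of this difference.

All samples lie in $\mathcal Z(\Sigma_{J+1})$, and every $\mathcal Z(\Sigma_j)$ is contained in $\mathcal Z(f)$. By the choice of $\rho$ and the stopping rule, each sample therefore lies in some $E_j$. Also

$$\frac{|E_0|}{N+1}\le1-\frac k{6s},\qquad\frac{|E_j|}{N+1}\le\frac{s^3}{W_{j-1}}\le\frac{W_j^{-1/4}}n\quad(j\ge1),\tag{9}$$

where we used $ns^3\le s^5\le W_{j-1}^{1/2}$.

*Step 2: recording the chain.* Fix in advance an enumeration of every list in Lemmas 3 and 5. We describe the chain by a *record*.

Its first entry gives $k$, the index of a sample in $I$, the position of $I'$ within $I$, and the number of $X$ in its list. For given $k$ there are at most $nW_0^{5k+1}\le W_0^{6k}$ possible entries.

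Each later entry describes one proper section. It gives the level $j$, the codimension $m\ge1$, the index of a sample in the block used, and the number of the section. For given $j$ and $m$ there are at most $nW_j^{2m}\le W_j^{3m}$ possible entries.

Give a record $\kappa$ the weight

$$w(\kappa)=W_0^{-7k}\prod_{\text{later entries}}W_j^{-4m}.$$

Both $\sum_kW_0^{-k}$ and $\sum_{j,m}W_j^{-m}$ are at most $1/2$, so all records together have weight at most one.

The set of possible records does not depend on the samples. A record, together with the positions of the samples that it names, determines the families and the sets $E_j$. If it does not describe a valid chain, we take these sets to be empty. Given the named positions, the other samples remain independent and uniform.

*Step 3: few samples lie at positive levels.* Fix a record $\kappa$ and a level $j\ge1$. By (9), for any $\theta>0$ the probability that more than $\theta$ unnamed samples lie in $E_j$ is at most $W_j^{-\theta/4}$. Take a union bound over all $\kappa$ and $j$. Except with probability $1/s$, the number of unnamed samples in $E_j$ is always at most

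$$\frac{4\log\big(2^js/w(\kappa)\big)}{\log W_j}.\tag{10}$$

For each $j$, apply (10) to the record of our chain truncated after level $j$, which already determines $E_j$. Then sum over $j\ge1$, using $\log W_j=2^j\log W_0$. The factors $2^js$ contribute at most $4$ and the first entry at most $28k$. An entry of level $l$ and codimension $m$ contributes at most $16m\sum_{j\ge l}2^{l-j}=32m$. The total is at most $60k+4$.

The full record names at most $k+1$ samples. Hence at least $n-64k$ samples are unnamed and lie in $E_0$.

*Step 4: level zero.* The record truncated after level $0$ determines $E_0$ and has weight at least $W_0^{-11k}$. For given $k$ there are therefore at most $W_0^{11k}$ such records. We have $n-64k\ge n/2$. By (9), the conclusion of Step 3 holds for one of these records with probability at most

$$\sum_{k\ge2}W_0^{11k}\,n^{64k}\,e^{-nk/(12s)}.$$

This is at most $1/s$ when $C_1$ is large, which completes the proof. ∎

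### D. A count with multiplicities

To reach the constant 2 we must replace the exponent $6k$ in (6) by $k$. We do this by counting supports only approximately. The next lemma combines the linear algebra bound for zero patterns [15] with the method of multiplicities [16].

**Lemma 6.** *Let $x_1,\dots,x_K\in\mathbb C^k$ and $\mu>0$. Let $\mathcal M_1,\dots,\mathcal M_K$ be matrices of linear forms on $\mathbb C^k$ such that*

$$\operatorname{rank}\mathcal M_i(x_i)\le D,\qquad\operatorname{rank}\mathcal M_i(x_j)\le\operatorname{rank}\mathcal M_i(x_i)-\mu\quad(j<i).$$

*Then $K\le(1+D/\mu)^k$.*

*Proof:* We may assume that $D$ and $\mu$ are integers. Let $G_i$ be a minor of $\mathcal M_i$ of largest size that is nonzero at $x_i$. It has degree at most $D$. For $j<i$ its submatrix has corank at least $\mu$ at $x_j$, so $G_i$ vanishes to order at least $\mu$ there.

Suppose $\sum_iG_ip_i=0$ for polynomials $p_i$ of degree less than $\mu$, not all zero. Let $i$ be the first index with $p_i\ne0$. All later terms vanish to order $\mu$ at $x_i$, and $G_i(x_i)\ne0$. So $p_i$ vanishes to order $\mu$ there, a contradiction. Comparing dimensions gives

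$$K\binom{\mu-1+k}k\le\binom{D+\mu-1+k}k,$$

and the claim follows. ∎

We next express the ranks of distant Hankel submatrices through a matrix that is linear in slightly more than $2s$ consecutive values.

**Lemma 7.** *Let $1\le\ell\le s$ and $P=\lceil N/\ell\rceil$, and let $a_1,\dots,a_d,b_1,\dots,b_d$ be integers in $[-N,N]$. There is a matrix $\mathcal M$ of linear forms in $f(0),\dots,f(2s+\ell-1)$ such that, for every sum $f$ of order $r\le s$,*

$$\operatorname{rank}\mathcal M(f)=(4P+1)r+\operatorname{rank}\big(f(a_\alpha+b_\beta)\big)_{\alpha,\beta\le d}.\tag{11}$$

*Proof:* Index the standard basis $e_p$ of $\mathbb C^{2P+1}$ by $-P\le p\le P$. For $w\ne0$, let $R(w)$ have the rows $(e_{p+1}-we_p)^T$, $-P\le p<P$. It has full row rank, and its kernel is spanned by $v=(w^p)_p$. Define

$$A(w)=\begin{pmatrix}e_0e_0^T&R(w)^T\\R(w)&0\end{pmatrix}=A_0+wA_1 .$$

If $A(w)(x,y)=(u,0)$, then $x$ is a multiple of $v$, and multiplying the first block row by $v^T$ gives $x=vv^Tu$. Thus $A(w)$ is invertible, and the upper left block of its inverse is $(w^{p+q})_{p,q}$.

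Write $a_\alpha=p_\alpha\ell+a'_\alpha$ and $b_\beta=q_\beta\ell+b'_\beta$ with remainders in $[0,\ell)$. Use $H_t$ and $h_t$ of size $s$, and pad $e_p$ with zeros to length $4P+1$. Let

$$\mathcal M=\begin{pmatrix}A_0\otimes H_0+A_1\otimes H_\ell&\big(e_{q_\beta}\otimes h_{b'_\beta}\big)_\beta\\[2pt]\big(e_{p_\alpha}\otimes h_{a'_\alpha}\big)_\alpha^T&0\end{pmatrix}.$$

By (4), we can factor out $I\otimes V^T$ from the first block row and $I\otimes V$ from the first block column. This preserves the rank because $V$ has full row rank. After reordering, the leading block becomes $\bigoplus_jc_jA(z_j^\ell)$, which is invertible of size $(4P+1)r$. Its Schur complement has the entries

$$-\sum_jc_jz_j^{a'_\alpha+b'_\beta}z_j^{\ell(p_\alpha+q_\beta)}=-f(a_\alpha+b_\beta).$$

This proves (11). ∎

From now on $s$ is large and $N+1\ge2s\log N$, as in part 1) of Theorem 2. Fix $\eta\in(0,1/100)$ and put

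$$\ell=\lceil\eta s\rceil,\qquad W=2s+\ell,\qquad B=\lceil\eta N\rceil .$$

Place $L=\lfloor(N+1)/W\rfloor$ consecutive disjoint *windows* of length $W$ in $[0,N]$. Note that $L\to\infty$ with $s$.

For a sum $f$ of order at most $s$, let $U_f$ be its support in $[0,N]$, and let $U_f^\circ=U_f\cap[B,N-B]$. Let $k(f)$ be the least $k$ such that at least $\eta L$ windows contain at most $k$ points of $U_f$. Then $2\le k(f)\le W$.

Write $u_k=kN/W$. If $k(f)=k$, more than $(1-\eta)L$ windows contain at least $k$ points of $U_f$. Discarding the windows that meet the two margins gives

$$|U_f^\circ|\ge(1-4\eta)u_k.\tag{12}$$

Let $\mathcal F_k$ be the set of sums with $k(f)=k$ and $|U_f|\le9u_k$.

**Lemma 8.** *For $\delta\in(0,1)$ there is a list of at most $(C_2N)^k$ members of $\mathcal F_k$, with $C_2=C_2(\eta,\delta)$, such that every $f\in\mathcal F_k$ satisfies $|U_g^\circ\setminus U_f|\le2\delta u_k$ for some listed $g$.*

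*Proof:* Choose one sum for each support that occurs in $\mathcal F_k$. Divide these sums into at most $10/\delta$ groups, within each of which $|U_f^\circ|$ varies by at most $\delta u_k$. Go through a group by nondecreasing order of the sums. Keep $f$ if $|U_f^\circ\setminus U_g|>\delta u_k$ for every $g$ kept earlier. If $f$ is discarded because of $g$, their sizes give $|U_g^\circ\setminus U_f|\le2\delta u_k$. It remains to bound the number $K_0$ of sums kept in one group.

By averaging, there are a window and a $k$-element subset $A$ of it such that

$$K\ge\eta K_0\Big/\binom Wk\tag{13}$$

of the kept sums vanish on that window outside $A$. Call them $f_1,\dots,f_K$ in the order in which they were kept. Their values on $A$ are points of $\mathbb C^k$.

Fix $i$ and put $d=\lceil\delta\eta W/(400k)\rceil$. Independently choose $\tau_1,\dots,\tau_d$ uniformly in $U_{f_i}^\circ$ and $a_1,\dots,a_d$ uniformly in $[0,B]$. Set $b_\beta=\tau_\beta-a_\beta$ and

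$$\mathcal H(f)=\big(f(a_\alpha+b_\beta)\big)_{\alpha,\beta\le d}.$$

The diagonal entries are $f(\tau_\alpha)$. An off-diagonal argument lies in $[0,N]$ and takes any given value with probability at most $1/B$. So for $f\in\mathcal F_k$, the expected number of nonzero off-diagonal entries is at most

$$d(d-1)\cdot9u_k/B\le\delta d/36 .$$

All diagonal entries of $\mathcal H(f_i)$ are nonzero. For $j<i$, each diagonal entry of $\mathcal H(f_j)$ vanishes with probability at least $\delta/9$. Changing one entry changes the rank by at most one, so

$$\mathbb E\operatorname{rank}\mathcal H(f_i)-\mathbb E\operatorname{rank}\mathcal H(f_j)\ge\delta d/18\qquad(j<i).\tag{14}$$

Translate the window to start at $0$, shifting the $b_\beta$ accordingly, and apply Lemma 7 to each outcome. Let $\mathcal M_i$ be the direct sum of the resulting matrices over all outcomes. Repeat the outcomes equally often, so that the number $Q$ of summands is the same for every $i$.

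For $j<i$, the order of $f_j$ does not exceed that of $f_i$. By (11) and (14), Lemma 6 applies with

$$\mu=Q\delta d/18,\qquad D=Q\big((4P+1)s+d\big).$$

Since $(4P+1)s=\mathcal O(N/\eta)$ and $Nk/W\ge1$, we obtain $K\le(C_3Nk/W)^k$ with $C_3=C_3(\eta,\delta)$. Now use (13) and $\binom Wk\le(eW/k)^k$. ∎

### E. Proof of Theorem 2

*Part 1).* Take $\eta<\gamma/100$. It suffices to treat $n=\lceil(2+20\eta)s\log N\rceil$ independent samples. For large $s$,

$$\frac{1+4\eta}{1-4\eta}\,k\log N\le\frac{nu_k}{N+1}\le2k\log N.\tag{15}$$

By (6), the sums with $k(f)=k$ have at most $N^{7k}$ supports. A support with more than $9u_k$ points is missed with probability at most $N^{-9k}$. It remains to treat $\mathcal F_k$.

For each support $U_f$ from $\mathcal F_k$, fix a sum $g$ as in Lemma 8. Put $m=\theta k\log N$, with $\theta>0$ to be chosen. If no sample lies in $U_f$, then either $U_g^\circ$ contains fewer than $m$ samples, or $U_g^\circ\setminus U_f$ contains at least $m$ samples.

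By (12) and (15), the number of samples in $U_g^\circ$ is binomial with a mean $\nu$ between $(1+4\eta)k\log N$ and $18k\log N$. By Chernoff's inequality, the first event has probability at most

$$e^{-\nu}(e\nu/m)^m\le N^{-(1+4\eta)k}(18e/\theta)^{m}\le N^{-(1+2\eta)k},$$

provided $\theta=\theta(\eta)$ is small.

The number of samples in $U_g^\circ\setminus U_f$ has mean at most $4\delta k\log N$. The second event therefore has probability at most $(4e\delta/\theta)^m\le N^{-8k}$, provided $\delta=\delta(\theta)$ is small.

Take the union bound for the first event over the list, and for the second over all supports. The total failure probability is at most

$$\sum_{k\ge2}\Big(N^{-2k}+(C_2N^{-2\eta})^k+N^{-k}\Big),$$

which tends to zero.

*Part 2).* Select each position independently with probability $p=(2-\gamma/2)s\log s/(N+1)$, which tends to zero. With probability tending to one at least $n$ positions are selected, and the selected set then contains a uniformly random $n$-element set. It suffices to show that the selected set misses a residue class.

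Consider all residue classes modulo the primes in $[(1-\gamma/8)s,s]$. By the prime number theorem, their number is of order $s^2/\log s$. For large $s$, a class modulo such a prime $m$ is missed with probability at least

$$(1-p)^{(N+1)/m+1}\ge s^{-2+\gamma/5}.$$

So the expected number of missed classes tends to infinity.

Two distinct classes share at most $1+4(N+1)/s^2$ positions. Since $p\,(1+4(N+1)/s^2)\to0$, the probability of missing both is at most $1+o(1)$ times the product of the two probabilities, uniformly over pairs. By Chebyshev's inequality, some class is missed with probability tending to one. ∎
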